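\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\Kmax{K_{\text{max}}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\bv{\mathbf{v}}
\def\res{\mathbf{r}}
\def\G{\mathbf{G}}
\def\Id{\mathbf{I}}
\def\bPhi{\mathbf{\Phi}}
\def\bPi{\mathbf{\Pi}}
\def\bphi{\boldsymbol{\phi}}
\def\bpsi{\boldsymbol{\psi}}
\def\T{\mathcal{T}}
\def\J{\mathcal{J}}
\def\D{\mathcal{D}}
\def\AOMP{{A$^\star$OMP}}
\def\AOMPK{{\AOMP$_K$}}
\def\AOMPe{{\AOMP$_e$}}

\begin{document}

\begin{frontmatter}
\title{{\AOMP} Without the Pruning Assumption:\\ Exact Recovery at the Sharp RIP Bound With a Bounded Search Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A$^\star$ orthogonal matching pursuit (\AOMP) looks for the support of a $K$-sparse signal in a tree with branching factor $B$. Karahanoglu and Erdogan proved exact recovery under the restricted isometry property (RIP) with $\delta_{K+B}<\sqrt{B}/(\sqrt{K}+\sqrt{B})$, assuming that pruning never removes all correct paths. The sharp bound $\delta_{K+B}<\sqrt{B/(K+B)}$ was later obtained for the unpruned tree, whose size can be exponential in $K$. We attain the sharp bound with a pruned tree and no assumption on pruning. With a new cost model, it suffices to store $m+1$ paths and to perform at most $\binom{K+m}{m+1}$ iterations, where $m$ is bounded in terms of $B$ alone. For large $K$ we have $m=O(B\ln^2B)$, and four stored paths are enough when $B=2$. We also prove three lower bounds. First, the multiplicative and adaptive-multiplicative cost models can be forced to fail or to take exponential time under the original RIP condition. Second, our value of $m$ is asymptotically the smallest possible for the new model. Third, for a broad class of searches, the degree of the polynomial must grow at least linearly in $B$.
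\end{abstract}

\begin{keyword}
compressed sensing, A$^\star$ orthogonal matching pursuit, restricted isometry property, pruning, limited discrepancy search
\end{keyword}
\end{frontmatter}

\section{Introduction}

A$^\star$ orthogonal matching pursuit (\AOMP) \cite{KE12,KE16} replaces the single path of orthogonal matching pursuit (OMP) \cite{Pati} with a best-first search over many paths. An early wrong choice can then be corrected, but the tree has to be pruned to keep the search affordable. The recovery theorems of Karahanoglu and Erdogan \cite{KE16} take as a hypothesis that some correct path survives this pruning.

This paper removes that hypothesis. We show that one correct path departs from the greedy order at a small number of indices, however large the support is. A cost model which counts these indices retains this path, and it recovers the signal under the best possible restricted isometry bound.

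\subsection{Compressed Sensing}

We observe $\y=\bPhi\x$, where $\bPhi\in\mathbb{R}^{M\times N}$ and $\x\neq\mathbf{0}$ is $K$-sparse, i.e., has at most $K$ nonzero entries. The task is to find $\x$. Guarantees are commonly expressed through the restricted isometry constants $\delta_L$ of $\bPhi$ \cite{CT}, which are recalled in Section~\ref{sec:RIP}. For example, OMP succeeds in $K$ steps if $\delta_{K+1}<1/\sqrt{K+1}$, and this bound is sharp \cite{Mo}.

\subsection{A$^\star$ Orthogonal Matching Pursuit}

\subsubsection{Notation}

The support of $\x$ is $\T$. Indices in $\T$ are called true, and the others false. The columns $\bphi_j$ of $\bPhi$ are the atoms. The atoms indexed by $\J$ form the matrix $\bPhi_\J$, and $\bPi_\J$ is the orthogonal projection onto their span. A \emph{path} is a sequence of distinct indices. If $\J$ is its index set, its \emph{residue} is $\res=\y-\bPi_\J\y$, and its estimate of $\x$ is the least squares solution supported on $\J$. We call $|\langle\bphi_j,\res\rangle|$ the \emph{correlation} of $j$ at that path. A path is \emph{complete} if it has the maximum allowed length $\Kmax\geq K$. Two paths are \emph{equivalent} if they have the same index set.

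\subsubsection{Brief Overview of \AOMP}

We follow the description in \cite[Section 1.2.2]{KE16} with residue tolerance $\varepsilon=0$, and count the initialization as an iteration. The \emph{list} of a path consists of the $B$ indices outside the path with the largest correlations, in decreasing order. The list of the empty path has $I\geq B$ entries instead. At the start, only the empty path is stored. An iteration has four steps.
\begin{enumerate}
\item Remove the stored incomplete path of lowest cost. Expand it, i.e., form one child for each index in its list.
\item If a child has zero residue, return it and stop.
\item Store each child of finite cost, unless an equivalent path has been stored before (\emph{equivalent path pruning}).
\item Keep only the $P$ stored paths of lowest cost (\emph{tree size pruning}).
\end{enumerate}
When no incomplete path is left, the search returns the cheapest complete path, if there is one. Ties in a list go to the smaller index, and ties in cost are resolved by a fixed order on paths. The cases $\Kmax=K$ and $\Kmax>K$ are denoted by {\AOMPK} and {\AOMPe}.

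\subsubsection{Cost Models}

Let $\tau$ be a path of length $l$, and let $\rho_i$ be the residue norm after its first $i$ indices. The multiplicative (Mul) and adaptive-multiplicative (AMul) models used in \cite{KE16} are
\begin{equation}\label{eq:Mul}
f_{\text{Mul}}(\tau)=\alpha^{\Kmax-l}\rho_l,\qquad
f_{\text{AMul}}(\tau)=\Big(\alpha\frac{\rho_l}{\rho_{l-1}}\Big)^{\Kmax-l}\rho_l,\qquad 0<\alpha\leq1.
\end{equation}

We propose a model that depends only on the lists. Say that $\tau$ \emph{skips} an index $j$ if, at some step, $j$ precedes in the list the index that $\tau$ takes. Let $\D(\tau)$ be the set of skipped indices. An index that is skipped many times is counted only once. We call $\tau$ \emph{consistent} if it contains no element of $\D(\tau)$. For an integer budget $m\geq0$, the \emph{Skip} model is
\begin{equation}\label{eq:Skip}
f_{\text{Skip}}(\tau)=
\begin{cases}
m-|\D(\tau)| & \text{if $\tau$ is consistent and incomplete, and $|\D(\tau)|\leq m$,}\\
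\infty & \text{otherwise.}
\end{cases}
\end{equation}
Thus the path with the least remaining budget is expanded first. The model involves no look-ahead and no additional inner products.

Two ingredients of (\ref{eq:Skip}) are known. Limiting the departures from a greedy rule is the idea of limited discrepancy search \cite{HG}. Barring a branch from the indices of its better ranked siblings appears in multi-branch matching pursuit \cite{RHE}. Our contribution is the proof that a budget independent of $K$ is sufficient.

\subsubsection{Relations to Earlier Guarantees}

Tree search was combined with matching pursuit in \cite{Cotter}. Kwon, Wang and Shim \cite{KWS} analysed such a search under the name multipath matching pursuit (MMP), and proved recovery for $\delta_{K+B}<\sqrt{B}/(\sqrt{K}+2\sqrt{B})$. Theorems 2 and 4 of \cite{KE16} state that {\AOMPK} and {\AOMPe} are exact if
\begin{equation}\label{eq:old}
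\delta_{K+B}<\frac{\sqrt{B}}{\sqrt{K}+\sqrt{B}},
\end{equation}
provided that a rank condition holds and pruning is \emph{optimal}, meaning that it always leaves a path contained in $\T$. Further guarantees for MMP were given in \cite{ZBT,LWY}. The closest result to ours is that of Li, Wang and Yuan \cite{LWY}, who proved that
\begin{equation}\label{eq:sharp}
\delta_{K+B}<\sqrt{\frac{B}{K+B}}
\end{equation}
is sufficient for MMP and cannot be relaxed. These MMP guarantees concern the unpruned tree, which may have on the order of $B^K$ paths. The gap between such an analysis and the pruned algorithms used in practice is pointed out in \cite[Section 2.6]{KE16} and in \cite{KE15}. A different pruned search, based on look-ahead, is studied in \cite{LKCS} under a restricted isometry condition of order at least $M$.

Our subject is this family of tree searches, including the case where no path may exceed $K$ indices. Other methods have strong guarantees of their own, for instance basis pursuit \cite{CZ} and OMP run for a multiple of $K$ steps \cite{Zhang,WS}. We claim no advantage over those.

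\subsection{Outline and Contributions}

Section~\ref{sec:theory} contains the recovery analysis. Its central step, Theorem~\ref{thm:rivals}, bounds the total number of false indices that compete with one correct path over its whole length. This yields the main result, Theorem~\ref{thm:main}, which is compared with the earlier results in Table~\ref{tab:comp}. Relative to \cite{KE16}, it has a weaker RIP condition, no pruning assumption and a bound on the work. Relative to \cite{LWY}, it reaches the same sharp threshold with polynomially many iterations, instead of exponentially many, for every fixed $B$.

Section~\ref{sec:lower} gives the lower bounds. In particular, it shows that Theorem~\ref{thm:main} is false for Mul and AMul, so the change of cost model is necessary.

\begin{table}[h]
\centering
\caption{Guarantees for paths of length $K$. Here $m\leq B(3+\ln B)^2$ when $K\geq4B(3+\ln B)^2$.}
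\label{tab:comp}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}\hline\hline
 & Bound on $\delta_{K+B}$ & Pruning & Stored paths & Iterations\\ \hline
{\AOMP} \cite{KE16} & $\sqrt{B}/(\sqrt{K}+\sqrt{B})$ & assumed optimal & no sufficient $P$ given & no bound given\\
MMP \cite{LWY} & $\sqrt{B/(K+B)}$ & none & not limited & $O(B^K)$\\
Theorem~\ref{thm:main} & $\sqrt{B/(K+B)}$ & proved optimal & $m+1$ & $\binom{K+m}{m+1}$\\ \hline\hline
\end{tabular}
\end{table}

\section{Theoretical Analysis of \AOMP}
\label{sec:theory}

\subsection{Restricted Isometry Property}
\label{sec:RIP}

The restricted isometry constant (RIC) $\delta_L$ is the least number for which
\[
(1-\delta_L)\|\z\|_2^2\leq\|\bPhi\z\|_2^2\leq(1+\delta_L)\|\z\|_2^2
\]
holds for all $L$-sparse $\z$. Equivalently, $\|\bPhi_\J^*\bPhi_\J-\Id\|\leq\delta_L$ whenever $|\J|\leq L$, where $\|\cdot\|$ is the spectral norm. Throughout this section, $\delta=\delta_{K+B}<1$. Since $\bPi_\J=\bPhi_\J(\bPhi_\J^*\bPhi_\J)^{-1}\bPhi_\J^*$, we have
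\begin{equation}\label{eq:proj}
\|\bPi_\J\bv\|_2^2\leq\frac{\|\bPhi_\J^*\bv\|_2^2}{1-\delta}\qquad\text{for all $\bv\in\mathbb{R}^M$ and $|\J|\leq K$.}
\end{equation}

\subsection{Preliminaries}

The first lemma is a form of the square root lifting inequality \cite{CWX}. It allows us to handle more than $B$ false indices without raising the order of the RIC.

\begin{lemma}\label{lem:lift}
Let $\J\cap\T=\emptyset$ and $|\J|=n$, where $B\leq n<K+B$. Then
\[
\|\bPi_\T\bPhi_\J\|^2\leq\frac{K\delta^2}{(K+B-n)(1-\delta)}.
\]
\end{lemma}
\begin{proof}
Put $s=K+B-n$, so that $1\leq s\leq K$. For a unit vector $\z$, let $\g=\bPhi_\T^*\bPhi_\J\z$. Let $\T'\subseteq\T$ index the $\min(s,|\T|)$ entries of $\g$ of largest magnitude. Then $\|\g\|_2^2\leq(K/s)\|\g_{\T'}\|_2^2$. The matrix $\bPhi_{\T'}^*\bPhi_\J$ is a submatrix of $\bPhi_{\T'\cup\J}^*\bPhi_{\T'\cup\J}-\Id$, and $|\T'\cup\J|\leq K+B$. Hence $\|\g_{\T'}\|_2\leq\delta$. The claim follows from (\ref{eq:proj}).
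\end{proof}

Next, define
\begin{equation}\label{eq:Lambda}
a_i=4^{-i}\binom{2i}{i},\qquad \lambda_n=\sum_{i=0}^{n-1}a_i^2,\qquad \Lambda_n=\lambda_n\,\frac{\lambda_1+\dots+\lambda_n}{n}.
\end{equation}
From $a_0=1$, $a_1=1/2$ and the Wallis inequality $a_i^2\leq1/(\pi i)$, we get
\begin{equation}\label{eq:lambdabound}
\sqrt{\Lambda_n}\leq\lambda_n\leq\frac54+\frac{\ln(n-1)}{\pi}\qquad(n\geq2).
\end{equation}
The second lemma is a weighted inequality of Rademacher--Menshov type \cite{KS}. Its proof uses the known square root factorization of the triangular all-ones matrix; see, e.g., \cite{HKU}.

\begin{lemma}\label{lem:max}
Let $\bpsi_1,\dots,\bpsi_n$ be the columns of a matrix of spectral norm at most $\omega$. Let $\bv_1,\dots,\bv_n$ be pairwise orthogonal, and let $\beta_1\geq\dots\geq\beta_n>0$. Then
\[
\bigg(\sum_{1\leq i\leq p\leq n}\frac{\beta_p}{\beta_i}\langle\bpsi_i,\bv_p\rangle\bigg)^2\leq n\Lambda_n\,\omega^2\sum_{p=1}^n\|\bv_p\|_2^2.
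\]
\end{lemma}
\begin{proof}
Let $e_i(t)$ equal $1/\beta_i$ on $[0,\beta_i^2]$ and zero elsewhere. For $i\leq p$ we have
\[
\int e_i(t)e_p(t)\,dt=\frac{\beta_p}{\beta_i},\qquad\sum_{s=i}^pa_{s-i}a_{p-s}=1.
\]
The second identity holds because $\sum_ia_iz^i=(1-z)^{-1/2}$. For $1\leq s\leq n$, set
\[
\mathbf{F}_s(t)=\sum_{i\leq s}a_{s-i}e_i(t)\bpsi_i,\qquad\mathbf{H}_s(t)=\sum_{p\geq s}a_{p-s}e_p(t)\bv_p.
\]
The sum to be estimated equals $\sum_s\int\langle\mathbf{F}_s,\mathbf{H}_s\rangle\,dt$. Since $\int e_i^2\,dt=1$,
\[
\sum_s\int\|\mathbf{F}_s\|_2^2\,dt\leq\omega^2\sum_s\lambda_s,\qquad
\sum_s\int\|\mathbf{H}_s\|_2^2\,dt=\sum_p\lambda_p\|\bv_p\|_2^2\leq\lambda_n\sum_p\|\bv_p\|_2^2.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Success Condition of a Single Expansion}

The following fact is the content of the sharp bound of \cite{LWY}. We include a short proof for completeness.

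\begin{lemma}\label{lem:step}
Assume (\ref{eq:sharp}). Let $\res$ be the residue of a path whose index set is a proper subset of $\T$, and let $\mu=\max_{i\in\T}|\langle\bphi_i,\res\rangle|$. Then $\mu>0$, and at most $B-1$ false indices have correlation $\mu$ or more.
\end{lemma}
\begin{proof}
We have $\res=\bPhi\z$ with $\z\neq\mathbf{0}$ supported on $\T$. Thus $\res$ is a nonzero vector in the span of the true atoms, and $\mu>0$.

Suppose that $\J$ is a set of $B$ false indices with correlations at least $\mu$. View $\z$ as a vector indexed by $\T\cup\J$, and put $\g=\bPhi_{\T\cup\J}^*\res$. Since $\|\g-\z\|_2\leq\delta\|\z\|_2$, the sine of the angle between $\g$ and $\z$ is at most $\delta$. The distance from $\g$ to the line spanned by $\z$ is therefore at most $\delta\|\g\|_2$. This distance is at least $\|\g_\J\|_2$, because $\z_\J=\mathbf{0}$. Using $\|\g_\J\|_2^2\geq B\mu^2$ and $\|\g_\T\|_2^2\leq K\mu^2$, we obtain
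\[
\delta^2\geq\frac{\|\g_\J\|_2^2}{\|\g_\J\|_2^2+\|\g_\T\|_2^2}\geq\frac{B}{B+K},
\]
which contradicts (\ref{eq:sharp}).
\end{proof}

\subsection{False Indices Along an Entire Path}

Let $k=|\T|$. The \emph{reference path} $(t_1,\dots,t_k)$ is obtained by always appending the unused true index of largest correlation, with the same rule for ties as in the lists. Let $\T_l=\{t_1,\dots,t_l\}$ and $\res_l=\y-\bPi_{\T_l}\y$, so that $\res_0=\y$ and $\res_k=\mathbf{0}$. For $0\leq l<k$, put
\[
\mu_l=\max_{i\in\T}|\langle\bphi_i,\res_l\rangle|>0,\qquad\nu_l=\min(\mu_0,\dots,\mu_l).
\]
A false index $j$ is a \emph{rival} if $|\langle\bphi_j,\res_l\rangle|\geq\mu_l$ for some $l<k$.

Lemma~\ref{lem:step} leaves room for $K(B-1)$ rivals, since they may change from step to step. To do better, we use the fact that the increments $\res_l-\res_{l+1}=(\bPi_{\T_{l+1}}-\bPi_{\T_l})\y$ are pairwise orthogonal. The next lemma controls their sizes without any condition on the magnitudes of the entries of $\x$.

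\begin{lemma}\label{lem:energy}
The reference path satisfies
\[
\sum_{l=0}^{k-1}\frac{\|\res_l-\res_{l+1}\|_2^2}{\nu_l^2}\leq\frac{K}{1-\delta}.
\]
\end{lemma}
\begin{proof}
Split $\{0,\dots,k-1\}$ into maximal intervals on which $\nu_l$ is constant. On such an interval $\{a,\dots,b-1\}$, the constant is $\mu_a$. We have $\res_a-\res_b=\bPi_{\T_b}\res_a$. The vector $\bPhi_{\T_b}^*\res_a$ vanishes on $\T_a$, and its other $b-a$ entries have magnitude at most $\mu_a$. By orthogonality and (\ref{eq:proj}),
\[
\sum_{l=a}^{b-1}\|\res_l-\res_{l+1}\|_2^2=\|\res_a-\res_b\|_2^2\leq\frac{(b-a)\mu_a^2}{1-\delta}.
\]
Divide by $\mu_a^2$ and add over the intervals.
\end{proof}

Call an integer $n$ \emph{admissible} for $(K,B)$ if $B\leq n<K+B$ and
\begin{equation}\label{eq:adm}
n(K+B-n)\geq\Lambda_nB\big(\sqrt{K+B}+\sqrt{B}\big)^2.
\end{equation}
Define
\begin{equation}\label{eq:mstar}
m^*=m^*(K,B)=\min\Big(\{K(B-1)\}\cup\{n-1:\ n\text{ is admissible}\}\Big).
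\end{equation}

\begin{theorem}\label{thm:rivals}
If (\ref{eq:sharp}) holds, then every $K$-sparse signal has at most $m^*$ rivals.
\end{theorem}
\begin{proof}
The bound $K(B-1)$ follows from Lemma~\ref{lem:step}. Suppose that $n$ is admissible and that there are $n$ distinct rivals $j_1,\dots,j_n$. Choose steps $l_i<k$ and signs $\sigma_i$ with
\[
\sigma_i\langle\bphi_{j_i},\res_{l_i}\rangle\geq\mu_{l_i}\geq\nu_{l_i}.
\]
Number the rivals so that $l_1\leq\dots\leq l_n$, and put $l_{n+1}=k$. Set
\[
\bpsi_i=\sigma_i\bPi_\T\bphi_{j_i},\qquad\beta_i=\nu_{l_i},\qquad\bv_i=\frac{\res_{l_i}-\res_{l_{i+1}}}{\beta_i}.
\]
The $\beta_i$ are positive and nonincreasing. The $\bv_i$, some of which may be zero, are pairwise orthogonal. Since $\nu_l\leq\beta_i$ for $l\geq l_i$, Lemma~\ref{lem:energy} gives $\sum_i\|\bv_i\|_2^2\leq K/(1-\delta)$.

Each $\res_{l_i}$ lies in the span of the true atoms and equals $\sum_{p\geq i}\beta_p\bv_p$. Hence
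\[
n\leq\sum_{i=1}^n\frac{\langle\bpsi_i,\res_{l_i}\rangle}{\beta_i}=\sum_{i\leq p}\frac{\beta_p}{\beta_i}\langle\bpsi_i,\bv_p\rangle.
\]
Apply Lemma~\ref{lem:max}, with $\omega^2$ given by Lemma~\ref{lem:lift}:
\[
n^2\leq n\Lambda_n\cdot\frac{K\delta^2}{(K+B-n)(1-\delta)}\cdot\frac{K}{1-\delta},
\qquad\text{that is,}\qquad
n(K+B-n)\leq\Lambda_n\Big(\frac{K\delta}{1-\delta}\Big)^2.
\]
By (\ref{eq:sharp}),
\[
\frac{K\delta}{1-\delta}<\frac{K\sqrt{B}}{\sqrt{K+B}-\sqrt{B}}=\sqrt{B}\big(\sqrt{K+B}+\sqrt{B}\big).
\]
The last two displays contradict (\ref{eq:adm}).
\end{proof}

\subsection{Exact Recovery Conditions for {\AOMPK} and {\AOMPe}}

We first describe how the search behaves under the Skip model. This needs no assumption on $\bPhi$.

\begin{lemma}\label{lem:search}
Run {\AOMP} with the Skip model and $P\geq m+1$. Then at most $m+1$ paths are stored at any time, neither pruning rule discards a path of finite cost, and there are at most $\binom{\Kmax+m}{m+1}$ iterations.
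\end{lemma}
\begin{proof}
Let $\tau$ be consistent, and let $j_0,j_1,\dots$ be the entries of its list outside $\D(\tau)$, in their order. The consistent children of $\tau$ are exactly those which append one of these entries. The child which appends $j_s$ has the skipped set $\D(\tau)\cup\{j_0,\dots,j_{s-1}\}$, of size $|\D(\tau)|+s$.

We claim that the stored paths always have distinct values of $|\D|$. This is true at the start. An iteration removes the path with the largest value, say $d$, and stores children with distinct values that are at least $d$. The claim is thus preserved. All values lie in $\{0,\dots,m\}$, so at most $m+1$ paths are stored, and tree size pruning never acts.

Next, take two different consistent paths of the same length, and consider the first step at which they differ. One of them skips the index which the other takes. By consistency it never contains this index. The two paths are therefore not equivalent, and equivalent path pruning never acts either.

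Finally, a consistent path of length $l$ is determined by its $l$ successive increments of $|\D|$. For a path of finite cost, these are nonnegative integers with sum at most $m$, which leaves $\binom{l+m}{m}$ possibilities. No path is expanded twice, and
\[
\sum_{l=0}^{\Kmax-1}\binom{l+m}{m}=\binom{\Kmax+m}{m+1}.\qedhere
\]
\end{proof}

We can now state the main result. Its linear independence hypothesis follows from the rank hypotheses in Theorems 2 and 4 of \cite{KE16}, and is used only for uniqueness.

\begin{theorem}\label{thm:main}
Let $I\geq B\geq1$ and $\Kmax\geq K$. Suppose that any $K+\Kmax$ or fewer columns of $\bPhi$ are linearly independent, and that
\[
\delta_{K+B}<\sqrt{\frac{B}{K+B}}.
\]
Let $m\geq m^*(K,B)$ and $P\geq m+1$. Then {\AOMP} with the Skip model recovers every $K$-sparse signal exactly from $\y=\bPhi\x$. It stores at most $m+1$ paths and performs at most $\binom{\Kmax+m}{m+1}$ iterations.
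\end{theorem}
\begin{proof}
At the prefix $(t_1,\dots,t_l)$ of the reference path, every index ranked before $t_{l+1}$ is false and has correlation at least $\mu_l$. By Lemma~\ref{lem:step}, there are at most $B-1$ such indices. Hence $t_{l+1}$ is in the list, and the reference path skips only rivals.

Rivals are false, so all prefixes of the reference path are consistent. By Theorem~\ref{thm:rivals}, each skips at most $m$ indices. The proper prefixes are also incomplete, so they have finite cost. By Lemma~\ref{lem:search} and induction on the length, each proper prefix is stored and later expanded, unless the search stops earlier at a zero residue. The expansion of $(t_1,\dots,t_{k-1})$ produces a child with zero residue.

In either case, the search returns a path whose estimate $\hat{\x}$ satisfies $\bPhi\hat{\x}=\y$. The vector $\hat{\x}-\x$ is $(K+\Kmax)$-sparse and lies in the null space of $\bPhi$, so it is zero. The bounds on storage and iterations are those of Lemma~\ref{lem:search}.
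\end{proof}

For $B=1$ we have $m^*=0$, and the search with $m=0$ is OMP under the condition of \cite{Mo}.

\subsection{A Note on the Size of the Tree}

\begin{corollary}\label{cor:size}
Let $B\geq2$.
\begin{enumerate}
\item[(a)] If $K\geq4B(3+\ln B)^2$, then $m^*\leq B(3+\ln B)^2$.
\item[(b)] For every $K$, we have $m^*\leq4B^2(3+\ln B)^2$.
\item[(c)] If $B\to\infty$ and $(B\ln^2B)/K\to0$, then $m^*\leq(1+o(1))\,\pi^{-2}B\ln^2B$.
\item[(d)] For $B=2$, we have $m^*\leq9$ if $K\geq50$, $m^*\leq4$ if $K\geq300$, and $m^*\leq3$ if $K\geq4000$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write (\ref{eq:adm}) as
\begin{equation}\label{eq:adm2}
n\Big(1-\frac{n}{K+B}\Big)\geq\Lambda_nB\Big(1+\sqrt{\frac{B}{K+B}}\Big)^2.
\end{equation}

(a) Let $L=\ln B$ and $n=\lceil B(3+L)^2\rceil$. Then $n\leq K/4+1\leq K/3$ and $\sqrt{B/(K+B)}\leq1/7$. As $\frac32(\frac87)^2<1.4^2$, it is enough to show that $1.4\,\lambda_n\leq3+L$. This follows from (\ref{eq:lambdabound}) and $\ln(3+L)\leq\ln3+L/3$, which give
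\[
\lambda_n\leq\frac54+\frac{L+2\ln3+2L/3}{\pi}\leq2+0.6L.
\]

(b) If (a) does not apply, use $m^*\leq K(B-1)$.

(c) Fix $\epsilon>0$ and take $n=\lceil(1+\epsilon)\pi^{-2}B\ln^2B\rceil$. By (\ref{eq:lambdabound}), $\Lambda_n\leq(1+o(1))\pi^{-2}\ln^2B$. Both parentheses in (\ref{eq:adm2}) tend to one, so $n$ is eventually admissible.

(d) From (\ref{eq:Lambda}), $\Lambda_{10}<2.734$, $\Lambda_5<2.092$ and $\Lambda_4<1.909$. For $(n,K)=(10,50)$, $(5,300)$ and $(4,4000)$, the left side of (\ref{eq:adm}) equals $420$, $1485$ and $15992$. The right side is less than $407$, $1478$ and $15971$, respectively. By (\ref{eq:adm2}), an admissible $n$ stays admissible when $K$ increases.
\end{proof}

For $B=2$, the default in the experiments of \cite{KE16}, and $K\geq4000$, {\AOMPK} thus attains the sharp bound with $P=4$ and $O(K^4)$ iterations.

\section{Worst-Case Analyses}
\label{sec:lower}

We now examine how far Theorem~\ref{thm:main} could be improved. In this section $\Kmax=K$.

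Each example is specified by a positive definite Gram matrix $\G$. We take $\bPhi=\G^{1/2}$, whose columns are independent and whose RICs are at most $\|\G-\Id\|$. The examples can also be made underdetermined. To do so, append in new coordinates the $N'$ unit vectors of a regular simplex in $\mathbb{R}^{N'-1}$. Their RIC of order $s$ is $(s-1)/(N'-1)$, so for large $N'$ the bound on $\delta_{K+B}$ and the independence of any $2K$ columns are preserved. The new atoms have zero correlation at every path examined below, and the proofs do not change.

\subsection{The RIP Bound}

As for MMP \cite{LWY}, no cost model can improve (\ref{eq:sharp}) when $I=B$. Let $\J=\{1,\dots,B\}$, let $\T$ consist of the next $K$ indices, and let $\mathbf{u}$ and $\bv$ be the normalized indicator vectors of $\T$ and $\J$. With $s=\sqrt{B/(K+B)}$ and $c=\sqrt{1-s^2}$, take
\[
\G=\Id+s^2(\bv\bv^*-\mathbf{u}\mathbf{u}^*)+sc\,(\mathbf{u}\bv^*+\bv\mathbf{u}^*),\qquad\x=\sqrt{K}\,\mathbf{u}.
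\]
Then $\|\G-\Id\|=s$, and all entries of $\G\x$ equal $c^2$. The first list is therefore $\J$, and no path of length $K$ contains $\T$.

\subsection{The Mul and AMul Cost Models}

\begin{theorem}\label{thm:mul}
Let $I\geq B\geq2$, $h\geq1$ and $K>I+2hB$. Fix either model in (\ref{eq:Mul}) and any $\alpha\in(0,1]$. There exist a $K$-sparse signal and a matrix with unit norm columns satisfying
\[
\delta_{K+B}<\frac{1}{\sqrt{K-I-2hB}}
\]
for which the following hold.
\begin{enumerate}
\item[(a)] For every $P$, {\AOMPK} either fails or performs at least $B^h$ iterations.
\item[(b)] If $\alpha^2<1-1/(K-h)$, then {\AOMPK} fails for every $P<IB^{h-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Divide $K+1$ indices into groups $\mathcal{G}_1,\dots,\mathcal{G}_{2h+1}$ and a set $\mathcal{Q}$. The first group has $I$ elements and the other groups have $B$ elements each, so that $q=|\mathcal{Q}|=K+1-I-2hB\geq2$. One index $d\in\mathcal{G}_{h+1}$ is false, and all other indices are true. For a small $\eta>0$, choose numbers
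\[
1+\eta>\gamma_1>\dots>\gamma_h>\gamma>\gamma_{h+1}>\dots>\gamma_{2h+1}>1.
\]
All atoms have unit norm. Distinct atoms in the same group have inner product $\eta$, and $\langle\bphi_d,\bphi_i\rangle=\xi$ for $i\in\mathcal{Q}$. All other pairs are orthogonal.

Let $\x$ equal $1$ on $\mathcal{Q}$. On the $b_l$ true indices of $\mathcal{G}_l$, let it equal $\gamma_l/(1+(b_l-1)\eta)$. Then $g_j=\langle\bphi_j,\y\rangle$ equals $1$ on $\mathcal{Q}$ and $\gamma_l$ on the true indices of $\mathcal{G}_l$. Choose $\xi$ so that $g_d=\gamma$. As $\eta\to0$, we have $\xi\to1/q$ and $\|\G-\Id\|\to1/\sqrt{q}$. For small $\eta$, the matrix $\G$ is therefore positive definite and satisfies the stated bound.

\emph{The tree.} Consider a path which takes one index from each of $\mathcal{G}_1,\dots,\mathcal{G}_l$. Its atoms are orthonormal, so its residue is $\y-\sum_ig_i\bphi_i$, with the sum over the path. The correlations in the later groups are unchanged and exceed $1$. An unused index $j$ in the same group as a path index $i$ has correlation $g_j-\eta g_i\in(0,1)$. The correlations on $\mathcal{Q}$ are $1$ or $1-\gamma\xi\in(0,1)$. For $l\leq2h$, the list therefore consists of $\mathcal{G}_{l+1}$.

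By induction, all paths of length at most $2h+1$ are of this form. No two of them are equivalent, and none has zero residue.

\emph{The costs.} On these paths, $\rho_l^2=\|\y\|_2^2-\sum_ig_i^2$. All paths of length $h$ have the same residue norm, and $\gamma>\gamma_{h+1}$. Hence, in both models,
\begin{equation}\label{eq:cheap}
\text{among paths of length $h+1$, each one ending in $d$ is cheaper than each of the others.}
\end{equation}
As $\eta\to0$, we have $\rho_l^2\to K-l$. With $u=K-l$, the cost of every path of length $l\leq2h+1$ tends to
\[
c_l=\alpha^u\sqrt{u}\quad\text{(Mul)},\qquad c_l=\alpha^u(1+1/u)^{-u/2}\sqrt{u}\quad\text{(AMul)}.
\]
The second derivative of $\ln c_l$ with respect to $u$ is $-\frac{1}{2u^2}$ for Mul and $-\frac{1}{2u^2}+\frac{1}{2u(u+1)^2}$ for AMul. Both are negative. Thus $c_1<\dots<c_{h+1}$ if $c_h<c_{h+1}$, and $c_{h+1}>\dots>c_{2h+1}$ otherwise. Fix $\eta$ so small that the actual costs obey the same strict inequalities between different lengths.

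\emph{Case 1: $c_1<\dots<c_{h+1}$.} Up to length $h+1$, shorter paths are expanded first. Consider the first time at which no path shorter than $h$ is stored. All stored paths then have length $h$. The number of stored paths has not decreased in any iteration, so it is $\min(P,IB^{h-1})$. These paths are cheaper than all paths of length $h+1$, so none of them is pruned, and they are the next to be expanded. If $P\geq IB^{h-1}$, this takes at least $B^h$ iterations.

Suppose that $P<IB^{h-1}$. By (\ref{eq:cheap}) and induction, after $i$ of these expansions the tree consists of $P-i$ paths of length $h$ and $i$ paths ending in $d$. Indeed, each expansion exceeds the capacity by $B-1$, and the $B-1$ children without $d$ are the most expensive paths. After $P$ expansions every stored path contains $d$. No extension of length at most $K$ contains $\T$, so the search fails.

\emph{Case 2: $c_{h+1}>\dots>c_{2h+1}$.} Suppose that the search succeeds, and let $\tau$ be the prefix of length $h+1$ of the returned path. Then $\tau$ does not contain $d$. Its sibling $\tau'$ ending in $d$ is created in the same iteration. The path $\tau'$ and all its descendants of length at most $2h+1$ are cheaper than $\tau$. While $\tau$ remains stored, none of them can be pruned, and each has priority over $\tau$. They are therefore all expanded before $\tau$. Among them, $B^h$ have length $2h+1$. This proves (a).

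For (b), note that $(1+1/u)^{-u/2}$ decreases in $u$. In both models, $c_{h+1}/c_h\geq\alpha^{-1}\sqrt{1-1/(K-h)}>1$, so Case 1 applies.
\end{proof}

For $I=B$ and $K\geq20B$, take $h=\lfloor K/(10B)\rfloor$. Then $K-I-2hB\geq3K/4$, and the example satisfies (\ref{eq:old}) because $1+\sqrt{B/K}<\sqrt{3B/4}$. Under the RIP condition of \cite{KE16}, Mul and AMul can thus be forced to fail or to perform $B^{\lfloor K/(10B)\rfloor}$ iterations.

The default parameters in \cite{KE16} are $I=3$, $B=2$, $P=200$ and $\alpha\leq0.97$. For these, part (b) with $h=8$ gives a failure of {\AOMPK} under (\ref{eq:old}) for every $K\geq101$, since $3\cdot2^7>200$ and $\sqrt{2(K-35)}>\sqrt{K}+\sqrt{2}$. This does not contradict \cite{KE16}. It shows that the pruning assumption made there does not follow from the RIP condition.

\subsection{The Budget of the Skip Model}

The logarithmic factor and the constant in Corollary~\ref{cor:size}(c) are both needed. The proof uses a Hilbert-type matrix, as does Menshov's example in the theory of orthogonal series \cite{KS}.

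\begin{theorem}\label{thm:budget}
Let $B\to\infty$ and $(B\ln^2B)/K\to0$. The smallest budget $m$ with which the Skip model makes {\AOMPK} exact, for all matrices and signals covered by Theorem~\ref{thm:main}, is $(1+o(1))\,\pi^{-2}B\ln^2B$.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:size}(c). For the lower bound, fix $\epsilon\in(0,1)$ and put
\[
n=\lfloor(1-\epsilon)\pi^{-2}B\ln^2B\rfloor,\qquad h=\lfloor K/(n+B)\rfloor.
\]
Then $h=(1+o(1))K/n\to\infty$. Let $\x$ equal $1$ on $\T=\{1,\dots,K\}$, and divide the first $(n+B)h$ true indices into $n+B$ consecutive blocks of size $h$. Take the true atoms to be orthonormal, and add $n$ false atoms which are orthonormal among themselves. The $i$th false atom has inner product
\[
\frac{H_{it}}{h\ln B},\qquad\text{where }H_{it}=\frac{1}{t-i+1/2},
\]
with each atom of block $t$, and is orthogonal to the true atoms outside the blocks.

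With $\mathrm{i}$ denoting the imaginary unit, $1/(s+1/2)=\frac{1}{2\mathrm{i}}\int_0^{2\pi}e^{\mathrm{i}(s+1/2)\theta}d\theta$ for all integers $s$. The Cauchy--Schwarz inequality and Parseval's identity thus give $\|(H_{it})\|\leq\pi$. Hence
\[
\|\G-\Id\|^2\leq\frac{\pi^2}{h\ln^2B}=(1-\epsilon+o(1))\frac{B}{K},
\]
so that eventually $\G$ is positive definite and (\ref{eq:sharp}) holds.

Suppose that the search returns an ordering $(j_1,\dots,j_K)$ of $\T$. The prefix $\tau=(j_1,\dots,j_{K-1})$ has finite cost. Along it, all unused true indices have correlation $1$ and are ranked in their natural order. Consistency forces $j_1<\dots<j_{K-1}$. For each $i\leq n$, some proper prefix of $\tau$ therefore has the index set $\{1,\dots,(i-1)h\}\setminus\{j_K\}$. Since $|H_{it}|\leq2$, the correlation of the $i$th false atom at this prefix is at least
\[
\frac{1}{\ln B}\bigg(\sum_{s=0}^{B}\frac{1}{s+1/2}-\frac2h\bigg)>1.
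\]
Here we used $h\geq2$ and the fact that the sum is at least $2+\ln(2B/3)>1+\ln B$. Thus $\tau$ skips all $n$ false indices, and $m\geq n$.
\end{proof}

\subsection{The Number of Iterations}

Call a cost model \emph{local} if the cost of a path depends only on its indices, the lists from which they were taken, and the norms $\rho_0,\dots,\rho_l$. Infinite costs are allowed, so a local model may discard paths by its own rule. Mul, AMul and Skip are all local. By Lemma~\ref{lem:search}, tree size pruning never acts in Theorem~\ref{thm:main}, so that search is covered by the next result.

\begin{theorem}\label{thm:degree}
Let $I=B\geq2$ and $K\geq B(B+1)$. Run {\AOMPK} with any local cost model and without tree size pruning. There exist a matrix satisfying (\ref{eq:sharp}) and a $K$-sparse signal for which the search fails or performs at least $\binom{\lfloor K/B\rfloor-1}{B-1}$ iterations.
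\end{theorem}
\begin{proof}
Put $h=\lfloor K/B\rfloor-B$ and $q=K-h$. Let $\mathcal{A}=\{1,\dots,h+B-1\}$, and let $\mathcal{Q}$ consist of the next $q$ indices. We define one instance for each $\mathcal{F}\subset\mathcal{A}$ of size $B-1$. The signal equals $1$ on $\T=(\mathcal{A}\setminus\mathcal{F})\cup\mathcal{Q}$. The Gram matrix is the identity, except that the entries between $\mathcal{F}$ and $\mathcal{Q}$ are $1/q$. Since $Bh\leq K-B^2$,
\[
\|\G-\Id\|^2=\frac{B-1}{K-h}<\frac{B}{K+B}.
\]

A path of length $l$ contained in $\mathcal{A}$ has $\rho_l^2=K-l$. The unused indices of $\mathcal{A}$ have correlation $1$, and those of $\mathcal{Q}$ have correlation at most $1$. For $l<h$, the list thus consists of the $B$ smallest unused indices of $\mathcal{A}$. Consequently, the paths of length at most $h$ and their costs do not depend on $\mathcal{F}$. Call these paths short.

When a short path is expanded, it is the first stored short path in the order of costs. Expanding a longer path neither adds nor removes short paths. In every instance, the expanded short paths therefore form an initial segment of one fixed sequence. Success requires the expansion of a path with index set $\mathcal{A}\setminus\mathcal{F}$. There are $\binom{h+B-1}{B-1}$ such sets. If one of them never occurs in the sequence, the search fails on the corresponding instance. Otherwise, choose the set whose first occurrence is the latest.
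\end{proof}

For fixed $B$, the best possible exponent of $K$ in this class lies between $B-1$ and $B(3+\ln B)^2+1$.

\section{Summary}

Under the sharp condition $\delta_{K+B}<\sqrt{B/(K+B)}$, the number of false indices that ever outrank the reference path is bounded in terms of $B$ alone. The Skip model turns this fact into an exact recovery guarantee for {\AOMPK} and {\AOMPe} with no assumption on pruning. For fixed $B$, the search stores a bounded number of paths and performs polynomially many iterations. For {\AOMPK}, the Mul and AMul models admit no such guarantee, and the budget of the Skip model has been determined asymptotically.

The results concern the worst case with noise-free measurements, and do not compare the typical performance of the cost models. It remains open whether another local cost model can reduce the exponent from $O(B\ln^2B)$ to $O(B)$, and how the budget should depend on measurement noise.

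\begin{thebibliography}{99}
\small

\bibitem{KE12} N.~B. Karahanoglu, H.~Erdogan, A* orthogonal matching pursuit: best-first search for compressed sensing signal recovery, Digital Signal Processing 22 (2012) 555--568.

\bibitem{KE16} N.~B. Karahanoglu, H.~Erdogan, Improving A*OMP: theoretical and empirical analyses with a novel dynamic cost model, Signal Processing 118 (2016) 62--74. arXiv:1307.1770.

\bibitem{Pati} Y.~C. Pati, R.~Rezaiifar, P.~S. Krishnaprasad, Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition, in: Proc. 27th Asilomar Conference on Signals, Systems and Computers, 1993, pp. 40--44.

\bibitem{CT} E.~J. Cand\`es, T.~Tao, Decoding by linear programming, IEEE Trans. Inf. Theory 51 (2005) 4203--4215.

\bibitem{Mo} Q.~Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, arXiv:1501.01708 (2015).

\bibitem{HG} W.~D. Harvey, M.~L. Ginsberg, Limited discrepancy search, in: Proc. 14th International Joint Conference on Artificial Intelligence, 1995.

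\bibitem{RHE} M.~Rossi, A.~M. Haimovich, Y.~C. Eldar, Multi-branch matching pursuit with applications to MIMO radar, arXiv:1312.5765 (2013).

\bibitem{Cotter} S.~F. Cotter, B.~D. Rao, Application of tree-based searches to matching pursuit, in: Proc. IEEE ICASSP, 2001.

\bibitem{KWS} S.~Kwon, J.~Wang, B.~Shim, Multipath matching pursuit, IEEE Trans. Inf. Theory 60 (2014) 2986--3001.

\bibitem{ZBT} J.~Zhao, X.~Bai, R.~Tao, Improved RIP-based performance guarantees for multipath matching pursuit, Sci. China Inf. Sci. 61 (2018) 102303.

\bibitem{LWY} H.~Li, J.~Wang, X.~Yuan, On the fundamental limit of multipath matching pursuit, IEEE J. Sel. Topics Signal Process. 12 (2018) 916--927.

\bibitem{KE15} N.~B. Karahanoglu, H.~Erdogan, Comments on ``Multipath matching pursuit'' by Kwon, Wang and Shim, arXiv:1507.02826 (2015).

\bibitem{LKCS} J.~Lee, S.~Kwon, J.~W. Choi, B.~Shim, Greedy sparse signal recovery with tree pruning, arXiv:1409.5606 (2014).

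\bibitem{CZ} T.~T. Cai, A.~Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory 60 (2014) 122--132.

\bibitem{Zhang} T.~Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (2011) 6215--6221.

\bibitem{WS} J.~Wang, B.~Shim, Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?, IEEE Trans. Signal Process. 64 (2016) 4194--4202.

\bibitem{CWX} T.~T. Cai, L.~Wang, G.~Xu, Shifting inequality and recovery of sparse signals, IEEE Trans. Signal Process. 58 (2010) 1300--1308.

\bibitem{KS} B.~S. Kashin, A.~A. Saakyan, Orthogonal Series, American Mathematical Society, 1989.

\bibitem{HKU} M.~Henzinger, N.~P. Kalinin, J.~Upadhyay, Normalized square root: sharper matrix factorization bounds for differentially private continual counting, arXiv:2509.14334 (2025).

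\end{thebibliography}

\end{document}
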